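# The Approximability of Pairwise Fair Ranking under Uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

When merits are uncertain, a basic fairness axiom asks that agent $x$ be ranked ahead of agent $y$ at least as often as $x$ is the better of the two. Its relaxation asks for a $\phi$ fraction of that probability. Singh, Kempe and Joachims proposed this axiom, optimized utility under a positional variant of it, and left the pairwise version open. We determine the approximability of the pairwise version for general, correlated posteriors.

We measure a policy by the utility it gains over Thompson sampling. Flipping a coin between Thompson sampling and the unconstrained optimum always secures a $1-\phi$ fraction of the best possible gain. Our main theorem is that, for every $\phi\in(0,1]$, no polynomial-time algorithm guarantees a larger constant fraction, assuming that 3SAT with $m$ clauses has no $O(2^{m^{1-\gamma}})$-time algorithm for any $\gamma>0$. This holds with three distinct position weights, even when some perfectly fair policy loses no utility at all.

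Assuming only $\mathrm P\ne\mathrm{NP}$, we show that the best achievable fraction is $\Theta(1-\phi)$ for every fixed non-constant sequence of position weights, including DCG. When a single winner is selected and merits are non-negative, the same holds for the utility itself.

## 1 Introduction

A principal who ranks applicants or products rarely knows which of two agents is better. At most, the evidence gives a probability. Singh, Kempe and Joachims (2021) built a theory of fair ranking on the principle that this probability is an entitlement.

**Axiom 1.** The probability that $x$ is treated at least as well as $y$ must be no smaller than the probability that $x$ has at least as much merit as $y$.

For a ranking of $n$ agents, the direct reading imposes the axiom on every pair. Singh et al. instead required that each agent appear in the top $k$ often enough, for every $k$. They considered the two readings equally valid and chose the positional one for computational reasons. It has a small linear program, whereas the programs they knew for the pairwise reading had a variable for every ranking. They left the pairwise reading as a question for future work.

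Even exact pairwise fairness leaves the principal real choices. Suppose that all six merit orders of three agents $a,b,c$ are equally likely, while $a$ has by far the largest expected merit. Thompson sampling, which sorts one sample from the posterior, puts $a$ first with probability $1/3$, and so does every policy that is exactly fair in the positional sense. A uniform choice between $\langle a,b,c\rangle$ and $\langle c,b,a\rangle$ satisfies Axiom 1 for every pair and puts $a$ first with probability $1/2$.

We ask how much of this freedom an efficient principal can use.

### 1.1 Our Contributions

Call a policy *pairwise $\phi$-fair* if it grants every ordered pair at least a $\phi$ fraction of its entitlement. Thompson sampling is always feasible, so we measure a policy by its *gain* in utility over Thompson sampling. The mixing policy of Singh et al. runs Thompson sampling with probability $\phi$ and otherwise sorts by expected merit. It obtains at least a $1-\phi$ fraction of the optimal gain.

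In Section 5, we prove that **$1-\phi$ is the optimal constant for every $\phi\in(0,1]$**, under the Almost-Exponential Time Hypothesis. No polynomial-time algorithm can tell instances in which exact fairness is free from instances in which mixing is nearly optimal at every level of fairness. These instances have bounded merits and position weights in $\{0,1,2\}$. The gain at stake in them is a vanishing fraction of the total utility.

In Section 6, we assume only $\mathrm P\neq\mathrm{NP}$ and treat every fixed non-constant weight sequence, such as DCG, reciprocal rank, or Precision@10. The optimal ratio is $\Theta(1-\phi)$, with a constant depending on the weights. For a single winner and non-negative merits, the bound applies to the total utility, which at $\phi=1$ cannot be approximated within any inverse-polynomial factor. The single-winner result persists if fairness is imposed on all sets of $h$ agents, for any fixed $h\ge2$.

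Both theorems use correlated posteriors. Section 7 gives two short positive results, one for two distinct weights and one for independent merits, that limit how far the theorems extend.

The main obstacle is that the reduction must write down a posterior. This posterior must have exactly the pairwise probabilities of a good policy that the reduction cannot find. We overcome the obstacle with a zero-knowledge encoding of satisfying assignments (Section 4), whose local statistics can be computed without knowing an assignment.

## 2 Related Work

The framework of Singh et al. (2021) was extended to matching by Devic et al. (2023) and connected to stability and multicalibration by Devic et al. (2024). Closest to our definition is the *likelihood envy-freeness* of Shen et al. (2023) for assignment with uncertain priorities. When all agents order the items alike, it is pairwise 1-fairness. Shen et al. prove that it conflicts with ordinal efficiency and with stochastic envy-freeness. Those results concern existence, while ours concern computation.

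Other pairwise criteria compare averages across groups (Narasimhan et al., 2020). Celis et al. (2018) prove hardness for ranking under group representation constraints, where feasibility is already hard. In our problem, a feasible policy comes with the input.

Optimizing over all ranking distributions with given marginals is also the basis of the robust choice models of Farias et al. (2013). Halpern et al. (2024) show that the orders of small subsets do not determine plurality winners, and our parity gadget in Section 6 is in the same spirit. Maksimenko (2017) embeds Boolean quadric polytopes as faces of linear ordering polytopes. Section 6 uses a related representation of bits by positions, made robust to errors in the marginals.

Our main proof builds on birthday repetition (Aaronson et al., 2014) and especially on the analysis of Densest $k$-Subgraph by Manurangsi (2017). The idea of counting tuples of partial assignments according to their union is his. His theorem cannot be used as a black box here, because it supplies one hidden clique, and we need a distribution of hidden bicliques that covers every edge with a prescribed probability.

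Our encoding combines secret sharing with Tseitin's parity constraints, following ideas from zero-knowledge PCPs (Kilian et al., 1997) and private circuits (Ishai et al., 2003). Broadbent and Grilo (2020) used local simulation to prove hardness of a quantum marginal problem. Adding a trivial alternative witness is a device of Feige et al. (1990).

## 3 Pairwise Fairness with Uncertain Merits

### 3.1 Merits, Policies, and Utility

There are $n$ agents. The posterior $\Gamma$ is an explicit list of rational merit vectors $\boldsymbol v$ without ties, together with their probabilities. We write
$$\mu_x=\mathbb E_\Gamma[v_x],\qquad q_{xy}=\mathbb P_\Gamma[v_x>v_y].$$
A ranking $\sigma$ places agent $\sigma(i)$ in position $i$, and $x\prec y$ means that $x$ is ahead of $y$. A *policy* $\pi$ is a distribution over rankings. Given weights $w_1\ge\dots\ge w_n\ge0$, its utility is
$$U(\pi)=\mathbb E_{\sigma\sim\pi}\sum_i w_i\,\mu_{\sigma(i)}.$$

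**Definition 3.1.** A policy $\pi$ is *pairwise $\phi$-fair* if $\mathbb P_\pi[x\prec y]\ge\phi\,q_{xy}$ for all $x\ne y$.

Let $U_\phi$ be the largest utility of such a policy. Let $U^*$ be the utility of sorting by $\mu$, and let $U^{\rm TS}$ be that of Thompson sampling. Then $U^{\rm TS}\le U_1\le U_\phi\le U^*$. Put $G=U^*-U^{\rm TS}$.

An algorithm *$\rho$-approximates the gain* if it always outputs a pairwise $\phi$-fair policy $\pi$, as a list of rankings and probabilities, with
$$U(\pi)-U^{\rm TS}\ge\rho\,(U_\phi-U^{\rm TS}).$$
Like the fairness requirement, this measure is unchanged when a constant is added to all merits.

**Proposition 3.2.** The mixing policy $(1-\phi)$-approximates the gain.

*Proof.* Its Thompson sampling branch alone puts $x$ ahead of $y$ with probability $\phi q_{xy}$. Its gain is $(1-\phi)G$, and $G\ge U_\phi-U^{\rm TS}$. ∎

### 3.2 Complexity Assumptions

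The *Almost-Exponential Time Hypothesis* (Almost-ETH) states that there is no $\gamma>0$ for which 3SAT with $m$ clauses can be decided in time $O(2^{m^{1-\gamma}})$. We take it from the October 2026 revision of Manurangsi (2017), which reports that the stronger Exponential Time Hypothesis has been refuted. We do not use the stronger hypothesis.

**Theorem 3.3 (Dinur, 2007).** There are constants $\eta>0$ and $\Delta$, and a polynomial-time map from 3CNF formulas with $m$ clauses to 3CNF formulas $\Phi$ with $M\le m\operatorname{polylog}m$ clauses, with the following properties. Each variable of $\Phi$ occurs in at most $\Delta$ clauses. If the input is satisfiable, so is $\Phi$. Otherwise, every assignment falsifies at least $\eta M$ clauses of $\Phi$.

By standard padding, which changes only the constants, we assume that each clause has three distinct variables and that $M$ is sufficiently large.

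## 4 Encoding an Assignment Privately

We encode a CNF formula whose clauses each have $\kappa\in\{3,4\}$ distinct variables. Fix a constant $r\ge2$. Arithmetic on bits is modulo 2.

Each variable $\xi_i$ is represented by $r$ *shares* $s_{i,1},\dots,s_{i,r}$ and is decoded as their sum. Consider a clause on $\xi_{i_1},\dots,\xi_{i_\kappa}$. For suitable constants $c_j$, it is false exactly when $\prod_j(\xi_{i_j}+c_j)=1$. For each vertex $u$ of the grid graph $[r]^\kappa$, define
$$\chi_u=\prod_{j=1}^\kappa\big(s_{i_j,u_j}+c_j\mathbf 1[u_j=1]\big),\qquad\text{so that}\qquad \sum_u\chi_u=\prod_j(\xi_{i_j}+c_j).$$
Each clause has its own copy of the grid, with a *flow bit* $f_e$ on each edge and a *check* at each vertex:
$$\sum_{e\ni u}f_e=\chi_u .$$

A check involves at most $3\kappa$ bits. Summing the checks of one clause gives $\sum_u\chi_u=0$. Hence **every clause falsified by the decoded assignment has a violated check**.

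Conversely, on a connected graph, any prescribed vertex parities with even sum can be realized by edge bits. A satisfying assignment $\xi$ therefore has a random encoding $\mathrm{Enc}(\xi)$. Draw the shares uniformly subject to their sums. Then, independently for each clause, draw the flow bits uniformly subject to the checks.

We say that a share *exposes* itself, and that the flow bit on an edge $\{u,u'\}$ exposes $s_{i_j,u_j}$ and $s_{i_j,u'_j}$ for every $j$. Thus a bit exposes at most two shares of any variable. A set $S$ of bits is *safe* if every variable has a share that no bit of $S$ exposes.

**Lemma 4.1.** Given the formula and a safe set $S$, one can compute in time $2^{O(|S|)}\operatorname{poly}(M)$ a distribution $D_S$ on $\{0,1\}^S$ such that:

1. every outcome of $D_S$ satisfies all checks whose bits lie in $S$;
2. for every satisfying assignment $\xi$, the restriction of $\mathrm{Enc}(\xi)$ to $S$ has distribution $D_S$.

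*Proof.* Draw the exposed shares uniformly and independently. Since $S$ is safe, this is their distribution under $\mathrm{Enc}(\xi)$.

Fix a clause and delete from its grid the edges in $S$. Call the slice $\{u:u_j=b\}$ *clean* if $s_{i_j,b}$ is not exposed. No deleted edge touches a clean slice. Each direction has a clean slice, each slice is connected, and slices in different directions intersect. So all clean slices lie in one component $Q_0$. At vertices outside $Q_0$, the value $\chi_u$ depends only on exposed shares.

Draw the bits of the deleted edges uniformly subject to
$$\sum_{e\text{ leaving }Q}f_e=\sum_{u\in Q}\chi_u\qquad\text{for every component }Q\ne Q_0. \tag{1}$$
This system is solvable for any right-hand sides, since every component can be joined to $Q_0$ by a path in the grid. Doing this independently for all clauses defines $D_S$, using $O(|S|)$ random bits.

If the check at $u$ lies in $S$, then $\{u\}$ is a component other than $Q_0$, and its equation in (1) is that check. This proves the first claim.

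For the second, condition on all shares of $\mathrm{Enc}(\xi)$. Values on the deleted edges extend to a solution of the checks exactly when the equation in (1) holds for every component. The equation for $Q_0$ follows from the others because $\sum_u\chi_u=0$. Finally, a projection of the uniform distribution on an affine space is uniform on its image. ∎

## 5 The Optimality of Mixing

**Theorem 5.1.** Assume Almost-ETH and fix $\delta>0$. No polynomial-time algorithm distinguishes the following two kinds of instances with $G>0$:

- **Yes:** $U_1=U^*$.
- **No:** $U_\phi\le U^{\rm TS}+(1-\phi+\delta)\,G$ for every $\phi\in[0,1]$.

This holds even if all weights lie in $\{0,1,2\}$, all merits lie in $(0,3)$, and $\Gamma$ is symmetric about its mean.

**Corollary 5.2.** Assume Almost-ETH. For all fixed $\phi\in(0,1]$ and $\delta>0$, no polynomial-time algorithm $(1-\phi+\delta)$-approximates the gain.

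*Proof.* Apply the theorem with $\delta/2$. The algorithm's gain would be at least $(1-\phi+\delta)G$ on Yes instances and smaller on No instances. ∎

We derive Theorem 5.1 from a covering problem. Its input is a bipartite graph $(X,Y,E)$ in which every $x\in X$ has degree $d$, integers $k$ and $\ell$, and rational numbers $p_x\ge0$, satisfying
$$1\le k\le|X|\le\ell\le d/3,\qquad 0<\bar p:=\sum_{x\in X}p_x\le1. \tag{2}$$
We write $e(A,B)$ for the number of edges between $A\subseteq X$ and $B\subseteq Y$.

**Proposition 5.3.** Fix $\delta>0$. A 3CNF formula with $m$ clauses can be mapped, in time $2^{O(m^{0.98})}$, to an input satisfying (2) with the following properties.

1. If the formula is satisfiable, there is a random pair $(A,B)$ with $|A|\le k$ and $|B|\le\ell$ such that, for all $x\in X$ and $y\in Y$,
$$\mathbb P[x\in A,\ y\in B]=p_x\,\mathbf 1[xy\in E].$$
2. Otherwise, $e(A,B)\le\delta d\bar p$ whenever $|A|\le k$ and $|B|\le2\ell$.

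### 5.1 From Covering to Ranking

*Proof of Theorem 5.1.* Apply Proposition 5.3 with $\delta/2$. The agents are $X\cup Y$. The first $|Y|-\ell$ positions form the *top* and have weight 2. The next $\ell+k$ form the *middle* and have weight 1. The rest form the *bottom* and have weight 0.

We will arrange that $\mu_x=1/2$ on $X$ and $\mu_y=3/2$ on $Y$. Write $\mathrm{loss}=U^*-U$. A ranking with $i$ agents of $X$ in the top and $j$ agents of $Y$ in the bottom then has loss exactly $i+j$.

**The posterior.** For $x\in X$ with neighborhood $N(x)$, let
$$\sigma_x=\langle\,Y\setminus N(x),\ x,\ N(x),\ X\setminus\{x\}\,\rangle,$$
with any order inside each block. Its loss is 1, because $d>\ell$ and $k\ge1$. Let $\pi_0$ choose $\sigma_x$ with probability $p_x$, and with the remaining probability choose a fixed ranking with $Y$ ahead of $X$.

To sample from $\Gamma$, draw $\sigma\sim\pi_0$ and set $v_{\sigma(i)}=1-i/(n+1)$. With probability $1/2$, replace $\boldsymbol v$ by $2\boldsymbol\mu-\boldsymbol v$. This distribution is symmetric about $\boldsymbol\mu$, has no ties, and has merits in $(0,3)$.

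The reflected vector induces the *mirror* of $\sigma$, which puts $Y$ ahead of $X$ and reverses the order within each side. For a policy $\pi$, let $\hat\pi$ draw from $\pi$ and take the mirror with probability $1/2$. This halves the loss and halves $\mathbb P[x\prec y]$ for $x\in X$, $y\in Y$. It also orders any two agents of the same side each way with probability $1/2$. Thompson sampling is $\hat\pi_0$, so
$$G=\bar p/2,\qquad q_{xy}=\tfrac12\,p_x\mathbf 1[xy\in E]\quad(x\in X,\ y\in Y),$$
and $q=1/2$ within each side.

**The satisfiable case.** Let $\pi_1$ draw $(A,B)$ and output $\langle Y\setminus B,\ A,\ B,\ X\setminus A\rangle$. Both $A$ and $B$ lie in the middle, so the loss is zero. Moreover, $x\prec y$ exactly when $x\in A$ and $y\in B$. Hence $\hat\pi_1$ is pairwise 1-fair and has utility $U^*$.

**The unsatisfiable case.** Fix any ranking, with $i$ and $j$ as above. We count the edges $xy$ with $x\prec y$.

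At most $di$ of them have $x$ in the top, and at most $|X|j$ have $y$ in the bottom. The others have both ends in the middle. The middle contains at most $k+\ell\le2\ell$ agents of $Y$ and at most $k+j$ agents of $X$. Setting aside up to $j$ of the latter removes at most $2\ell j$ edges and leaves at most $(\delta/2)d\bar p=\delta dG$. By (2), the total is at most
$$di+(|X|+2\ell)j+\delta dG\ \le\ d\,(\mathrm{loss}+\delta G).$$

Under a pairwise $\phi$-fair policy, the expected count is at least $\phi\sum_{xy\in E}q_{xy}=\phi dG$. The expected loss is therefore at least $(\phi-\delta)G$, which is the No condition.

A polynomial-time distinguisher would thus decide 3SAT in time $2^{O(m^{0.98})}$. ∎

### 5.2 Constructing the Graph

We now prove Proposition 5.3. Encode the formula $\Phi$ of Theorem 3.3 with $\kappa=3$ and $r=50$. The encoding has $L=\Theta(M)$ bits, indexed by $[L]$, and each bit lies in $O(1)$ checks. Let $F$ be the power of two with $F^{40}\le L<(2F)^{40}$, and set
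$$\theta=1/F,\qquad a=F^{38},\qquad R=F^{23},\qquad t=F^{20},\qquad K=\binom La .$$
All estimates below are for large $F$.

Let $k$ be the number of safe sets of size $a$. An unsafe set contains at least 25 of the $O(1)$ bits that expose shares of some one variable. A uniform $a$-set is thus unsafe with probability $O(L)(a/L)^{25}=O(F^{-10})$. Hence $K/2\le k\le K$.

**The side $X$.** A *label* is a triple $(i,b,z)\in[L]\times\{0,1\}\times[F]$. It assigns the value $b$ to bit $i$ and carries a mask $z$. The vertices of $X$ are the label sets
$$x=\{(i,\alpha_i,z_i):i\in S\},$$
where $S$ is a safe $a$-set, $\alpha$ is in the support of $D_S$, and $z\in[F]^S$. Set
$$p_x=D_S(\alpha)\,F^{-a}(1-\theta)^{L-a}.$$
Then $\bar p=k(1-\theta)^{L-a}$. This is at most 1, since $\ln K=O(F^{38}\log F)$ while $\theta(L-a)=\Theta(F^{39})$.

**The side $Y$.** Let $H=\lceil20\theta L\rceil$. Let $Y$ be a multiset of strings $y\in[F]^{[L]\times\{0,1\}}$ such that a uniform member has uniform, $H$-wise independent coordinates. Polynomials of degree below $H$ over a binary field of size between $2L$ and $4L$, with values truncated to $\log_2F$ bits, give such a multiset of size at most $(4L)^H$. Repeat every member $|X|\lceil(1-\theta)^{-L}\rceil$ times, and put
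$$\nu=(1-\theta)^L|Y|\ge|X|,\qquad \ell=\lceil2\nu\rceil\le3\nu .$$

**The edges.** A string $y$ *avoids* a label set $\Lambda$ if $y_{i,b}\ne z$ for all $(i,b,z)\in\Lambda$. We join $x$ and $y$ when $y$ avoids $x$. Since $a\le H$, every $x$ has degree $d=(1-\theta)^a|Y|$. In particular $d\ge3\ell$, so (2) holds, and
$$d\bar p=k\nu. \tag{3}$$
The construction takes time $\exp(O(F^{39}\log F))$, which is $2^{O(m^{0.98})}$.

**Lemma 5.4.** If $|\Lambda|\le2L$, a uniform $y\in Y$ avoids $\Lambda$ with probability at most $2(1-\theta)^{|\Lambda|}$.

*Proof.* Let $n_{i,b}$ count the labels of $\Lambda$ at coordinate $(i,b)$. That coordinate of $y$ hits one of them with probability $\theta n_{i,b}$, and these probabilities sum to at most $2\theta L$. With fully independent coordinates, the probability of no hit would be $\prod(1-\theta n_{i,b})\le(1-\theta)^{|\Lambda|}$.

By the Bonferroni inequalities, this probability and the actual one both lie between the same two truncations of inclusion–exclusion, of orders $H-1$ and $H$. (This argument is standard; see Even et al., 1992.) They therefore differ by at most
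$$\frac{(2\theta L)^H}{H!}\le(e/10)^H\le e^{-20\theta L}\le(1-\theta)^{2L}.\qquad∎$$

### 5.3 An Exact Cover from a Satisfying Assignment

Let $\xi$ satisfy $\Phi$. Draw $\beta\sim\mathrm{Enc}(\xi)$ and an independent uniform $z\in[F]^L$, and put $\Lambda^*=\{(i,\beta_i,z_i):i\in[L]\}$. Let $A$ consist of the vertices $x\subseteq\Lambda^*$, and let $B$ consist of the strings that avoid $\Lambda^*$.

Each safe set contributes one vertex to $A$, so $|A|=k$. Lemma 5.4 gives $|B|\le\ell$.

Fix a vertex $x$, with underlying $S$ and $\alpha$, and fix $y$. By Lemma 4.1, $\mathbb P[x\in A]=D_S(\alpha)F^{-a}$. Condition on this event and on all of $\beta$. Then $y\in B$ exactly when $xy\in E$ and $z_i\ne y_{i,\beta_i}$ for every $i\notin S$. The latter event has probability $(1-\theta)^{L-a}$, whatever $\beta$ is. This proves the first part of Proposition 5.3.

### 5.4 Sparsity without a Satisfying Assignment

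Suppose now that every assignment falsifies at least $\eta M$ clauses of $\Phi$. Every assignment to the $L$ bits then violates at least $\eta M$ checks.

**Lemma 5.5.** There is a constant $c>0$ such that every set $\Lambda$ of at most $L+R$ labels contains at most $Ke^{-cF^{22}}$ vertices of $X$ as subsets.

*Proof.* Enlarge $\Lambda$ to size exactly $L+R$. Call a set of labels *forbidden* if it consists of two labels of the same bit, or if it assigns exactly the bits of a check and violates that check. Forbidden sets have size at most 9. By Lemma 4.1, no vertex of $X$ contains one.

We first find $\Omega(L)$ disjoint forbidden subsets of $\Lambda$. Let $n_i$ count the labels of bit $i$ in $\Lambda$, and let $Z=\{i:n_i\ne1\}$. Since $\sum_in_i\ge L$, the surplus $\sum_i\max(n_i-1,0)$ is at least the number of bits with $n_i=0$. It is also at least the number with $n_i\ge2$. So the surplus is at least $|Z|/2$, and $\Lambda$ contains at least $|Z|/4$ disjoint forbidden pairs.

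Next, read the bits outside $Z$ from $\Lambda$ and set the others to 0. At least $\eta M-O(|Z|)$ violated checks are disjoint from $Z$. Each check meets $O(1)$ others, so a constant fraction of these are pairwise disjoint. Whatever the size of $Z$, one of the two families has size $\Omega(L)$.

Now keep each label of $\Lambda$ independently with probability $\rho=a/(L+R)=\Theta(F^{-2})$. No forbidden set is kept with probability at most $(1-\rho^9)^{\Omega(L)}=e^{-\Omega(F^{22})}$. Exactly $a$ labels are kept with probability at least $1/(L+R+1)$, because $a$ is a mode of this binomial distribution. Conditioning on that event shows that only an $e^{-\Omega(F^{22})}$ fraction of the $a$-subsets of $\Lambda$ can be vertices. The number of $a$-subsets is
$$\binom{L+R}{a}\le Ke^{2Ra/L}\le Ke^{2F^{21}}.\qquad∎$$

Fix $A\subseteq X$ with $|A|\le k$, and let $\deg(y)$ be the number of neighbors of $y$ in $A$. Then $\deg(y)^t$ counts the tuples in $A^t$ whose union is avoided by $y$.

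There are $2^{2LF}$ label sets. By Lemma 5.5, at most $2^{2LF}(Ke^{-cF^{22}})^t$ tuples have a union of size at most $L+R$. By Lemma 5.4, any other tuple is avoided with probability at most $2(1-\theta)^{L+R}$. Therefore
$$\frac1{|Y|}\sum_y\deg(y)^t\ \le\ K^t\Big(e^{O(F^{41})-cF^{42}}+2(1-\theta)^{L+R}\Big)\ \le\ 3K^t(1-\theta)^{L+R},$$
where the last step uses $(1-\theta)^{L+R}=e^{-O(F^{39})}$. Since $\theta R=tF^2$ and $3\nu\le2\ell$, we obtain
$$\sum_y\deg(y)^t\le2\ell\,\big(Ke^{-F^2}\big)^t .$$
For $|B|\le2\ell$, Hölder's inequality and (3) give
$$e(A,B)\ \le\ |B|^{1-1/t}\Big(\sum_y\deg(y)^t\Big)^{1/t}\ \le\ 2\ell Ke^{-F^2}\ \le\ 12e^{-F^2}d\bar p .$$
This is at most $\delta d\bar p$ for large $F$, which completes the proof of Proposition 5.3. ∎

## 6 NP-Hardness for Every Fixed Weight Sequence

Theorem 5.1 chooses its own weights, and its instances have $G\le1/2$ while $U^*=\Theta(n)$. The next theorem removes both restrictions and weakens the assumption, at the cost of a constant factor.

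**Theorem 6.1.** Fix a non-constant infinite sequence $w_1\ge w_2\ge\dots\ge0$, whose first $n$ terms are used for $n$ agents. There are constants $c,C>0$ such that it is NP-hard to distinguish the following instances with non-negative merits:

- **Yes:** $U_1\ge U^{\rm TS}+c$.
- **No:** $U_\phi\le U^{\rm TS}+C(1-\phi+2^{-n})$ for every $\phi\in[0,1]$.

For $w=(1,0,0,\dots)$, the instances also have $U^{\rm TS}\le2^{-n}$. For these weights and any fixed $h\ge2$, the Yes policy can be required to give every set of $h$ agents the same distribution of orders as $\Gamma$, with constants depending on $h$.

*Proof.* For general weights, take $h=2$. Put $g=h+1$. Constants in $O(\cdot)$ may depend on $w$ and $h$.

**A valuable parity.** For a position $j$ and $b\in\{0,1\}$, let $W_b$ be the mean of $w_{j+I}$, where $I$ is the number of ones among $g$ uniform bits conditioned on parity $b$. Then
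$$W_0-W_1=2^{1-g}\sum_{i=0}^g(-1)^i\binom gi w_{j+i}.$$
If this vanished for every $j$, then $w$ would be a bounded polynomial sequence, hence constant. So we can fix $j$ and $\tau\in\{0,1\}$ with $W_\tau>W_{1-\tau}$. For a single winner, $j=1$, $\tau=0$ and $W_1=0$.

Take $\Phi$ from Theorem 3.3. Add a *switch* variable $\xi_0$, and add the literal "$\xi_0\ne\tau$" to every clause. The new formula has a trivial satisfying assignment $\xi^{\rm triv}$ with switch $1-\tau$. With switch $\tau$, it reduces to $\Phi$. Encode it with $\kappa=4$ and $r=g(24h+1)$, and divide the shares of the switch into $g$ equal *groups*.

A *test* is a check or a group. A *view* of a test is an assignment to its bits, which must satisfy the test if it is a check. The union of any $h$ tests is safe. Indeed, the checks among them expose at most $24h$ shares of each variable, and at least one group is not among them.

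**The agents.** There are *movers* $u_1,\dots,u_N$. The first $g$ are *leaders*, one for each group. The others correspond to the views of all tests. An assignment $\beta$ to the bits *raises* a leader if its group has odd parity, and raises a view if it agrees with that view.

There are also $j-1$ dummies and *anchors* $a_g,\dots,a_N,b_1,\dots,b_N$. Consider the template
$$\text{dummies},\ u_1^+,\dots,u_g^+,\ a_g,\ u_{g+1}^+,\ a_{g+1},\ \dots,\ u_N^+,\ a_N,\ u_1^-,\ b_1,\ \dots,\ u_N^-,\ b_N .$$
The ranking $\sigma_\beta$ puts $u_i$ in slot $u_i^+$ if it is raised and in slot $u_i^-$ otherwise. Write $x^*=a_g$. Its position is $j$ plus the number of raised leaders.

Let $\pi_0$ be the distribution of $\sigma_\beta$ for $\beta\sim\mathrm{Enc}(\xi^{\rm triv})$. This encoding can be generated from uniform seed bits so that each of its bits depends on $O(1)$ seeds. We draw the seeds from a polynomial-size $O(1)$-wise independent sample space. With a large enough constant, this preserves the joint distribution of any $g$ tests, and $\pi_0$ becomes an explicit list.

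**The posterior.** Let $\zeta=4^{-n}$. With probability $1-\zeta$, draw $\sigma\sim\pi_0$ and assign merits in $(0,\zeta)$ that decrease along $\sigma$. With probability $\zeta$, give $x^*$ merit $1/\zeta$ and give the others fixed distinct merits in $(0,\zeta)$. For every policy,
$$U(\pi)=\mathbb E_\pi[w_{\mathrm{pos}(x^*)}]+O(n\zeta).$$
In particular, $U^{\rm TS}=W_{1-\tau}+O(n\zeta)$. For a single winner, $U^{\rm TS}\le3\zeta\le2^{-n}$.

**The satisfiable case.** Extend a satisfying assignment of $\Phi$ by the switch value $\tau$, and let $\pi_1$ be the distribution of $\sigma_\beta$ for its random encoding $\beta$. The order of any $h$ agents depends on at most $h$ tests. By Lemma 4.1, it has the same distribution under $\pi_1$ as under $\pi_0$. Replacing $\pi_0$ by $\pi_1$ inside Thompson sampling therefore preserves all these distributions, and yields utility $W_\tau+O(n\zeta)$.

**The unsatisfiable case.** Let $\pi$ be pairwise $\phi$-fair, and put $\epsilon=1-\phi+\zeta$. Fairness applied to both orders of a pair gives
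$$\big|\mathbb P_\pi[x\prec y]-\mathbb P_{\pi_0}[x\prec y]\big|\le\epsilon\qquad\text{for all }x\ne y. \tag{4}$$
Call a mover *on* if it precedes $a_N$. We establish three facts about $\pi$.

*(i) If an anchor $e$ lies between the two slots of a mover $u$, then the events "$u\prec e$" and "$u$ is on" differ with probability $O(\epsilon)$.*

The two events coincide under $\pi_0$, so their probabilities under $\pi$ differ by at most $2\epsilon$. One contains the other unless $e$ and $a_N$ are out of template order, which has probability at most $\epsilon$.

*(ii) Let $i<i'$ and $i'>g$. If $u_i$ and $u_{i'}$ are never raised together under $\pi_0$, they are both on with probability $O(\epsilon)$.*

Under $\pi_0$, we always have $a_{i'-1}\prec u_{i'}$ and $u_i\prec b_i$. So outside an event of probability $O(\epsilon)$, the relation $u_{i'}\prec u_i$ implies
$$a_{i'-1}\prec u_{i'}\prec u_i\prec b_i,$$
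and hence, by (i), that $u_{i'}$ is on and $u_i$ is not. Under $\pi_0$, the relation $u_{i'}\prec u_i$ holds exactly when $u_{i'}$ is on. By (4), this relation therefore accounts for all but $O(\epsilon)$ of the probability that $u_{i'}$ is on.

*(iii) Consider $O(1)$ movers, at most one of them a leader, of which exactly one is always raised under $\pi_0$. Then exactly one is on with probability $1-O(\epsilon)$.*

The number that are on is bounded, has mean at least $1-O(\epsilon)$ by (4), and exceeds 1 with probability $O(\epsilon)$ by (ii).

We now decode a ranking. Give each bit a *home* test containing it, using the groups for the shares of the switch. If exactly one view of the home test is on, read the bit from that view, and otherwise set it to 0.

Fix a check. By (ii) and (iii), with probability $1-O(\epsilon)$, the check and the home tests of its bits each have exactly one view on, and these views agree on common bits. In that event the decoded bits satisfy the check. The expected number of violated checks is thus $O(\epsilon M)$. Whenever the decoded switch equals $\tau$, at least $\eta M$ checks are violated. So the decoded switch equals $1-\tau$ with probability $1-O(\epsilon)$.

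Let $I$ be the number of leaders ahead of $x^*$. Apply (i) to each leader, and apply (iii) to each leader together with the even views of its group. With probability $1-O(\epsilon)$, a leader precedes $x^*$ exactly when its group has odd decoded parity. Hence $I$ has parity $1-\tau$ with probability $1-O(\epsilon)$. By (4), the dummies all precede $x^*$ with probability $1-O(\epsilon)$. Since $w$ is non-increasing,
$$\mathbb E_\pi[w_{\mathrm{pos}(x^*)}]\le\mathbb E_\pi[w_{j+I}]+O(\epsilon).$$

For a single winner, odd $I$ gives $w_{1+I}=0$, so the right side is $O(\epsilon)$. For general weights we have $g=3$, and only two values of $I$ have parity $1-\tau$. By (4), $\mathbb E_\pi[I]$ is within $3\epsilon$ of its value under $\pi_0$, which determines the probabilities of those two values up to $O(\epsilon)$. In both cases,
$$U(\pi)\le W_{1-\tau}+O(\epsilon+n\zeta)\le U^{\rm TS}+O(1-\phi+2^{-n}).\qquad∎$$

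**Corollary 6.2.** Assume $\mathrm P\ne\mathrm{NP}$ and fix $w$ as in Theorem 6.1. There is a constant $C_w$ such that, for every fixed $\phi<1$, the best polynomial-time approximation ratio for the gain lies between $1-\phi$ and $C_w(1-\phi)$. For $\phi=1$, no inverse-polynomial ratio is achievable. For a single winner and non-negative merits, the same statements hold for the ratio $U(\pi)/U_\phi$.

*Proof.* Mixing achieves $1-\phi$ in both senses. An algorithm violating an upper bound, with $C_w=3C/c$, would separate the two cases of Theorem 6.1 by an additive constant for large $n$. Utility can be evaluated to that accuracy from a finite table, since $w$ is bounded and monotone. ∎

## 7 Limits of the Hardness Results

The three distinct weights in Theorem 5.1 are necessary. With only two, the following proposition distinguishes the Yes and No cases for every $\delta<1/2$.

**Proposition 7.1.** If the weights take two distinct values, one can compute in polynomial time a pairwise $\frac12$-fair policy with utility at least $U_1$.

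*Proof.* Suppose that the first $k$ positions have the larger weight. Utility is an affine function of the probabilities $z_x$ of being in the top $k$. Every pairwise 1-fair policy satisfies
$$z\in[0,1]^n,\qquad\sum_xz_x=k,\qquad z_y-z_x\le q_{yx}.$$
Maximize utility under these constraints, and write the solution as a mixture of $k$-sets. Rank the sampled set first. Within the set and within its complement, use a fixed order or its reverse with equal probability. Then $\mathbb P[x\prec y]=\frac12(1+z_x-z_y)\ge\frac12q_{xy}$. ∎

Independence also helps. Here we allow continuous distributions, accessed through their quantile functions.

**Proposition 7.2.** Suppose that the merits are independent and atomless, with quantile functions $Q_x$. Let $x^*$ maximize the median $Q_x(1/2)$. Some pairwise 1-fair policy ranks $x^*$ first with probability at least $1/4$. It can be sampled with $O(n)$ quantile evaluations and sorting.

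*Proof.* Let $T=Q_{x^*}(1/2)$. Draw independent uniform $\omega_x\in(0,1/2)$, and give each agent the *low* value $Q_x(\omega_x)<T$ and the *high* value $Q_x(1-\omega_x)$. Choosing between these by independent fair coins samples $\Gamma$. Condition on the values, and let $\mathcal C$ contain the agents other than $x^*$ whose high value exceeds $T$.

Agents outside $\mathcal C\cup\{x^*\}$ choose their scores by independent coins. For the rest, pick one of four cases uniformly, and then sort all agents by score.

| Case | Score of $x^*$ | Scores in $\mathcal C$ |
|---|---|---|
| 1 | high | high |
| 2 | low | low |
| 3 | high | low |
| 4 | low | above $T$, in the reverse order of their low values |

For two agents of $\mathcal C\cup\{x^*\}$, cases 1 and 2 reproduce the two equal coin outcomes. Cases 3 and 4 give each agent one win, as do the two unequal coin outcomes. Each such agent is also above $T$ with probability $1/2$ and at its low value otherwise. So its comparisons with the remaining agents, whose scores are at most $T$, are unchanged. In case 3, $x^*$ is first. ∎

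If these merits are also non-negative and symmetric about their means, then $x^*$ has the largest mean. Exact pairwise fairness then retains at least a quarter of the unconstrained single-winner utility.

## 8 Conclusions and Future Work

The two readings of Axiom 1 differ sharply in complexity. The positional reading has a compact linear program that can improve on mixing. For the pairwise reading with general posteriors, Almost-ETH implies that mixing already has the best worst-case constant for the gain, at every level of fairness.

Three questions remain open. We do not know whether the exact constant $1-\phi$ follows from $\mathrm P\ne\mathrm{NP}$ alone. Our constant $C_w$ is large, so for a particular metric such as DCG, Corollary 6.2 is informative only when $\phi$ is close to 1. Finally, the complexity of the problem for independent merits and general weights is unresolved.

## References

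- S. Aaronson, R. Impagliazzo, D. Moshkovitz. AM with multiple Merlins. *CCC*, 2014.
- A. Broadbent, A. B. Grilo. QMA-hardness of consistency of local density matrices with applications to quantum zero-knowledge. *FOCS*, 2020.
- L. E. Celis, D. Straszak, N. K. Vishnoi. Ranking with fairness constraints. *ICALP*, 2018.
- S. Devic, D. Kempe, V. Sharan, A. Korolova. Fairness in matching under uncertainty. *ICML*, 2023.
- S. Devic, A. Korolova, D. Kempe, V. Sharan. Stability and multigroup fairness in ranking with uncertain predictions. *ICML*, 2024.
- I. Dinur. The PCP theorem by gap amplification. *Journal of the ACM*, 2007.
- G. Even, O. Goldreich, M. Luby, N. Nisan, B. Veličković. Approximations of general independent distributions. *STOC*, 1992.
- V. Farias, S. Jagabathula, D. Shah. A nonparametric approach to modeling choice with limited data. *Management Science*, 2013.
- U. Feige, D. Lapidot, A. Shamir. Multiple non-interactive zero knowledge proofs based on a single random string. *FOCS*, 1990.
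- D. Halpern, S. Hossain, J. Tucker-Foltz. Computing voting rules with elicited incomplete votes. *EC*, 2024.
- Y. Ishai, A. Sahai, D. Wagner. Private circuits: Securing hardware against probing attacks. *CRYPTO*, 2003.
- J. Kilian, E. Petrank, G. Tardos. Probabilistically checkable proofs with zero knowledge. *STOC*, 1997.
- A. N. Maksimenko. Boolean quadric polytopes are faces of linear ordering polytopes. arXiv:1704.06170, 2017.
- P. Manurangsi. Almost-polynomial ratio ETH-hardness of approximating densest $k$-subgraph. *STOC*, 2017. Revised under Almost-ETH as arXiv:1611.05991, October 2026.
- H. Narasimhan, A. Cotter, M. Gupta, S. Wang. Pairwise fairness for ranking and regression. *AAAI*, 2020.
- Z. Shen, Z. Wang, X. Zhu, B. Fain, K. Munagala. Fairness in the assignment problem with uncertain priorities. arXiv:2301.13804, 2023.
- A. Singh, D. Kempe, T. Joachims. Fairness in ranking under uncertainty. *NeurIPS*, 2021. arXiv:2107.06720.
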